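# Variational Bayes Neural Network on Barron's Class: Exact Rates for Posterior Contraction and Classification Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single layer sigmoid networks are commonly justified by Barron's approximation theorem, which leads to the dimension-free rate $n^{-1/4}$. This paper determines the rate that Bayesian network classifiers attain on Barron's class when the weights have standard normal priors. With $p$ covariates and $n^a$ nodes, $0<a<1$, the worst-case excess risk is $n^{-\rho+o(1)}$, where $\rho=\min\{1/5,\ a(p+1)/(2p)\}$. The exponent is the same for the true posterior and for the mean-field variational posterior. Thus no such width reaches Barron's rate in any dimension, and the loss is not caused by the variational approximation. The exact exponent is also found for every Barron class of higher order. The lower bounds come from oscillating signals that the posterior treats as noise. One of the constructions also shows that Makovoz's approximation exponent $1/2+1/(2p)$ is sharp on Barron's class for networks with polynomially bounded output weights.

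*Key Words: Barron class; Excess risk; Hellinger neighborhood; Lower bound; Mean-field family.*

## 1 Introduction

Bayesian neural networks are attractive classifiers when covariates interact in ways that are hard to specify. The usual theoretical support is the theorem of Barron (1993): if the Fourier transform of a function has a finite first moment, then $k$ sigmoid nodes approximate it to order $k^{-1/2}$ in any dimension. Penalized network estimators accordingly converge at rate $n^{-1/4}$, up to logarithms (Barron 1994). Whether a Bayesian network with an ordinary prior inherits this rate is a separate question.

Bhattacharya, Liu and Maiti (2020), henceforth BLM, motivate their classifier by Barron's theorem and implement it with standard normal priors. Extending Lee (2000) and Bhattacharya and Maiti (2020), they prove that the mean-field variational posterior is consistent with $n^a$ nodes, $0<a<1$. Their rate $\epsilon_n$ requires $\epsilon_n^2\gg n^{a-1}$ and an assumption, (A3), on the accuracy and Euclidean norm of an approximating network. They bound the excess risk by $\epsilon_n^{2/3}$ for the variational classifier and by $\epsilon_n$ for the true one.

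Later theory has mostly given upper bounds. The method of Zhang and Gao (2020) removes the power $2/3$, but its direct application retains a term of order $\sqrt{k/n}$. Near-minimax rates are known for deep ReLU networks with Gaussian or heavy-tailed priors (Kong and Kim 2024; Castillo and Egels 2024), and for shallow networks with tuned prior variances (Tinsi and Dalalyan 2022). Matching lower bounds are known for Gaussian process and series priors (Castillo 2008; Agapiou, Castillo and Egels 2026), where the features are fixed. The negative result of Coker et al. (2022) concerns a differently scaled prior and widths far above $n$. To our knowledge, no matching bounds are available for the BLM classifier.

*Our contributions are as follows.*

First, we find the exact worst-case exponent of the excess risk for every dimension, every width allowed by BLM, and every Barron class of order $s\ge1$. On Barron's own class, $s=1$, the best rate is $n^{-1/5}$. The rate $n^{-1/4}$ becomes available exactly at $s=3/2$.

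Second, the variational and true classifiers have the same exponent. This remains so at widths where $\sqrt{k/n}$ is much larger than the rate.

Third, we obtain a sharp approximation bound. Makovoz (1996) improved Barron's exponent to $1/2+1/(2p)$. Siegel and Xu (2024) proved this sharp on the larger variation space, but on Barron's class metric entropy only excludes exponents above $1/2+1/p$. We close this gap for polynomially bounded output weights.

Sections 2 and 3 set up the model and the two posteriors. Section 4 states the results and explains the argument, Section 5 records their limits, and Section 6 contains the proofs.

## 2 The Neural Network Classifier and the Barron Classes

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. As in BLM, $X$ is uniform on $[0,1]^p$ with $p$ fixed, and
$$P(Y=1\mid X=x)=\sigma(\eta_0(x)),\qquad \sigma(z)=1/(1+e^{-z}).$$
Write $P_0^n$ and $E_0^n$ for probability and expectation under this law. A logit $\eta$ has density and likelihood
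$$\ell_\eta(y,x)=\exp\{y\eta(x)-\log(1+e^{\eta(x)})\},\qquad \mathcal L(\eta)=\prod_{i=1}^n\ell_\eta(y_i,x_i).$$
The excess misclassification risk of a classifier $C$ over $C^{\rm Bayes}=1\{\eta_0\ge0\}$ is
$$\mathcal E(C)=\int|2\sigma(\eta_0)-1|\,1\{C\ne C^{\rm Bayes}\}\,dx.\tag{1}$$
Function norms and inner products are taken on $[0,1]^p$.

The model is the network with $k=\lceil n^a\rceil$ nodes, $0<a<1$:
$$\eta_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\psi_j(x),\qquad \psi_j(x)=\sigma(\gamma_{j0}+\gamma_j^\top x).$$
We call the $\beta$'s output weights and the $\gamma$'s inner weights.

For $s\ge1$, let
$$\|f\|_{(s)}=\inf\Big\{\int(1+|\omega|)^s\,|F|(d\omega):\ f(x)=\int e^{i\omega^\top x}F(d\omega)\text{ on }[0,1]^p\Big\},$$
where $F$ ranges over complex measures. Let $\Gamma^s_B$ be the set of real $f$ with $\|f\|_{(s)}\le B$. Barron's class is the case $s=1$.

## 3 Bayesian Inference with the Variational Posterior

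### 3.1 Prior choice

Under the prior $\Pi$, all coordinates of $\theta$ are independent $N(0,1)$. This is the prior in BLM's application, and it satisfies their assumptions (A1), (A2) and (A4).

### 3.2 Variational inference

Put
$$\mathcal J(q)=-E_q\log\mathcal L(\eta_\theta)+d_{\rm KL}(q,\Pi).$$
The true posterior $\pi$ minimizes $\mathcal J$ over all distributions. The variational posterior $\pi^*$ is any minimizer over products of univariate normal distributions. One exists because $\mathcal J$ is continuous and coercive on that family.

### 3.3 Classification using the posterior

For $\hat\pi\in\{\pi,\pi^*\}$, set
$$\hat\sigma(x)=E_{\hat\pi}\,\sigma(\eta_\theta(x)),\qquad \hat C=1\{\hat\sigma\ge1/2\}.$$
By (1),
$$\mathcal E(\hat C)\le2\|\hat\sigma-\sigma(\eta_0)\|_2.\tag{2}$$

## 4 Theoretical Properties: Exact Posterior and Classification Rates

Fix $p\ge1$, $s\ge1$, $B>0$ and $0<a<1$. Define
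$$\bar s=s+\frac{p-1}2,\qquad \rho=\rho(s)=\min\Big\{\frac{s}{2s+3},\ \frac{\bar s}{2\bar s+p+2},\ \frac{a\bar s}{p}\Big\}.\tag{3}$$

### 4.1 Posterior contraction and its implication in practice

Let $\mathcal U_\varepsilon$ be the set of $\theta$ for which $\ell_{\eta_\theta}$ is within Hellinger distance $\varepsilon$ of $\ell_{\eta_0}$.

**Theorem 4.1.** *Let $\hat\pi=\pi$, or let $\hat\pi=\pi^*$ and $a<1-2\rho$.*

1. *For some constant $C$,*
$$\sup_{\eta_0\in\Gamma_B^s}E_0^n\,\hat\pi\big(\mathcal U^c_{n^{-\rho}(\log n)^C}\big)\to0.$$
2. *There are a fixed $\eta_0\in\Gamma^s_B$ and a subsequence of sample sizes along which, for every $\delta>0$,*
$$E_0^n\,\hat\pi(\mathcal U_{n^{-\rho-\delta}})\to0.$$

The last term of (3) measures a shortage of nodes. The first two measure the Euclidean norm that an approximating network must have. They show that the norm appearing in BLM's assumption (A3) is a real obstruction, which adding nodes does not remove.

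### 4.2 Discussion of the proof

A wave $\epsilon\cos(Dx_1)$ has bounded norm of order $s$ when $\epsilon\approx D^{-s}$. Fitting it gains about $n\epsilon^2$ in log-likelihood. It requires about $D$ nodes of slope $D$, for which the prior charges $D^3$. Equating gain and cost gives the first term of (3).

A sum of $D^{p-1}$ waves in separated directions can have size $\epsilon\approx D^{-\bar s}$. It requires $D^p$ nodes and costs $D^{p+2}$. This gives the other two terms.

The classifier uses the sign of an average over networks, so a lower bound for individual networks is not enough. We show instead that the posterior settles near a smooth but wrong logit $\bar\eta$. Put $\bar\sigma=\sigma(\bar\eta)$, $L=(\log n)^3$, and
$$u_\Delta=\frac{\sigma(\bar\eta+\Delta)-\bar\sigma}{\bar\sigma(1-\bar\sigma)},\qquad W(\vartheta)=\frac1L\sum_l\vartheta_l^2\,1\{\vartheta_l^2>L\}.$$
The main step is the following inequality, simultaneously for all networks $\Delta=\eta_\vartheta$ with $2k$ nodes:
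$$\boxed{\ \log\frac{\mathcal L(\bar\eta+\Delta)}{\mathcal L(\bar\eta)}+c\Big(n\|u_\Delta\|_2^2+\sum_{i=1}^nu_\Delta(x_i)^2\Big)\le C\,W(\vartheta)+\Xi\ }\tag{4}$$
The prior absorbs $W$. For our examples the remainder $\Xi$ is much smaller than $n\epsilon^2$, although the truth is at distance at least of order $\epsilon$ from $\bar\eta$.

For one wave, (4) rests on counting oscillations, as in Telgarsky (2016) and Liao and Ming (2023). For many waves we use a transform of ridgelet type (Candès 1999). Each node affects only a small part of it, a fact related to the Fourier argument of Eldan and Shamir (2016). The likelihood involves the nonlinear function $u_\Delta$, so we must also control networks that are very large on small sets. A tail bound and a random choice of signs do this.

Finally, we compare $\pi^*$ with a competitor that retains the fluctuations of its idle nodes. Their cost cancels, which removes the term $\sqrt{k/n}$ from the bound on $\hat\sigma$.

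### 4.3 Classification accuracy

**Theorem 4.2.** *For every $0<a<1$, and for both $\hat\pi=\pi$ and $\hat\pi=\pi^*$, the following hold.*

1. *For some constant $C$,*
$$\sup_{\eta_0\in\Gamma^s_B}P_0^n\big(\mathcal E(\hat C)>n^{-\rho}(\log n)^C\big)\to0.$$
2. *For every $\delta>0$,*
$$\sup_{\eta_0\in\Gamma^s_B}P_0^n\big(\mathcal E(\hat C)\ge n^{-\rho-\delta}\big)\to1.$$
3. *There are a fixed $\eta_0\in\Gamma_B^s$ and a subsequence along which $P_0^n(\mathcal E(\hat C)\ge n^{-\rho-\delta})\to1$ for every $\delta>0$.*

**Corollary 4.3.** *On Barron's class the exact exponent is $\min\{1/5,\ a(p+1)/(2p)\}$. It equals $1/5$ in every dimension when $2/5\le a<1$.*

For comparison, inserting Lemma 6.3 below into BLM's Corollary 4.4 gives $n^{-1/12+o(1)}$ on this class. Their exponent can thus be raised to $1/5$ and no further.

For every $s$, the exponent $\rho$ is also below the benchmark $(2s+p)/(4s+4p)$ that comes from sparse trigonometric approximation (Siegel and Xu 2022). See Ma and Yang (2026) for minimax theory on these classes.

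**Corollary 4.4.** *Let $p\ge2$, and let $A$ be any sufficiently large constant. Over networks with $k$ nodes, arbitrary inner weights, and output weights bounded by $k^A$,*
$$\sup_{f\in\Gamma^s_B}\ \inf_\theta\|f-\eta_\theta\|_2=k^{-\frac12-\frac{2s-1}{2p}+o(1)}.$$

## 5 Discussion and Conclusion

On the Barron classes, the worst-case exponent of the BLM classifier is set by the prior and the width. Replacing the mean-field approximation by exact computation does not improve it.

The results identify exponents and leave factors $n^{o(1)}$ undetermined. For a fixed truth, the lower bounds hold along a subsequence. As in BLM, they concern the global variational optimum and impose no margin condition. BLM also allow prior variances that grow with $n$. Such priors make steep nodes cheaper, and our theorems do not cover them.

## 6 Appendix

### 6.1 Definitions

All statements are for large $n$. Positive constants $c,C$ may change from line to line. They depend only on fixed quantities, such as $p,s,a,B$ and any fixed exponents or smooth functions. We write $A\preceq A'$ when $A\le L^CA'$.

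**Definition 6.1.** For $1\le w\le n$, let $\mathcal F(w)$ consist of the networks $\eta_\vartheta$ with $2k$ nodes and $W(\vartheta)\le w$. Put
$$H(w)=\min(k,w^{p/(p+2)}),\qquad U(w)=\sqrt{w\min(k,w)},\qquad \tau(\Delta)=\int(|\Delta|-4)_+\,dx.$$
A node is *$R$-steep* if one of its inner weights exceeds $R$ in absolute value.

In $\mathcal F(w)$, every weight is at most $\sqrt{nL}$ in absolute value, and the output weights have $\ell_1$ norm at most $n^2$. For $R\ge\sqrt L$, at most $Lw/R^2$ nodes are $R$-steep.

For bounded $\bar\eta$, the value $u_\Delta$ is an increasing Lipschitz function of $\Delta$. Taylor's formula gives
$$c\min(1,|\Delta|)\le|u_\Delta|\le C\min(1,|\Delta|),\qquad |u_\Delta-\Delta|\le C\{u_\Delta^2+(|\Delta|-4)_+\}.\tag{5}$$

We use *Maurey's sampling argument* in two forms. Let $f=\int\phi_\omega F(d\omega)$, where the signed measure $F$ has total variation $M$. Sampling $J$ points from $|F|/M$ gives an unbiased sum $f_J=(M/J)\sum_{j\le J}\pm\phi_{\omega_j}$.

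- In a Hilbert space, some sample has $\|f-f_J\|\le M\sup_\omega\|\phi_\omega\|/\sqrt J$.
- Suppose $|\phi_\omega|\le1$ on the cube, and $J$ and the Lipschitz constants are at most a fixed power of $n$. Hoeffding's inequality on a fine grid gives a sample with $\|f-f_J\|_\infty\le M\sqrt{L/J}$.

**Definition 6.2 (hard logits).** Fix an open interval $I\subset(0,1)$. Fix a function $f$ on $\mathbb R^p$ that is bounded, has bounded derivatives of all orders, and vanishes when $x_1\in I$. Let $\chi_0(x_1)$ be smooth, supported in $I$, and equal to one on an open subinterval $I'$. Let $D=\lceil n^d\rceil$.

- *Type I*, used if $p=1$ or $\rho=s/(2s+3)$. Put $s_*=s$ and $G(x)=\chi(x_1)\cos(Dx_1)$. Here $\chi$ is smooth, unimodal, supported in $I'$, takes values in $[0,1]$, and equals one on an interval.
- *Type II*, used otherwise. Put $s_*=\bar s$, $Q=D^{p-1}$ and $v_\nu=(1,\nu/D)$ for $\nu\in\{1,\dots,D\}^{p-1}$. Set
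$$G(x)=\chi(x)\,Q^{-1/2}\sum_\nu\xi_\nu\cos(Dv_\nu^\top x).$$
Here $\chi$ is smooth, compactly supported in $I'\times(0,1)^{p-1}$, takes values in $[0,1]$, and equals one on a ball. The signs $\xi_\nu$ are chosen in Lemma 6.9.

The fixed exponent $d$ is slightly larger than $\rho/s_*$. Put
$$\epsilon=D^{-s_*}/L,\qquad \bar\eta=f+\epsilon\chi_0/2.$$
We call $\eta_0$ *hard* if $\|\eta_0-\bar\eta-\epsilon G\|_\infty\le\epsilon^2$. Note that $\bar\eta=\epsilon/2$ on the support of $G$.

### 6.2 Lemmas

**Lemma 6.3.** *Let $1/n\le\varepsilon\le1$. There is an integer $N\preceq\varepsilon^{-p/\bar s}$, not depending on $B$, such that every $f\in\Gamma^s_B$ has a network $\eta_t$ with $N$ nodes satisfying*
$$\|f-\eta_t\|_\infty\preceq\varepsilon,\qquad \|t\|_2^2\preceq\varepsilon^{-3/s}+\varepsilon^{-(p+2)/\bar s}.$$

*Proof.* **Step 1: one direction.** The Fourier transform of $\sigma'$ is $\Sigma(\lambda)=\pi\lambda/\sinh(\pi\lambda)$. For $|\lambda|\le1$, Poisson summation gives
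$$\frac1L\sum_{l\in\mathbb Z}e^{i\lambda l/L}\sigma'(z-l/L)=\sum_{m\in\mathbb Z}\Sigma(\lambda+2\pi Lm)e^{i(\lambda+2\pi Lm)z}=\Sigma(\lambda)e^{i\lambda z}+O(e^{-L}).$$
Let $1\le D\le2n$ and $|z|\le pD$. The terms with $|l|>L(pD+L)$ contribute $O(e^{-L})$. Dropping them and integrating from $0$ to $z$ gives
$$e^{i\lambda z}=1+\frac{i\lambda}{L\Sigma(\lambda)}\sum_{|l|\le L(pD+L)}e^{i\lambda l/L}\{\sigma(z-l/L)-\sigma(-l/L)\}+O(De^{-L}).$$

Take $z=Dv^\top x$ with $\|v\|_\infty\le1$. The nodes do not depend on $\lambda$. Hence, if $\mu$ has total variation $M$, the function $\operatorname{Re}\int_{-D}^De^{i\lambda v^\top x}\mu(d\lambda)$ is within $M/n$ of a network with $\preceq D$ nodes. Its inner weights are $\preceq D$, and its output weights have $\ell_1$ norm $\preceq DM$.

**Step 2: low frequencies.** Represent $f$ by $F$ with $\int(1+|\omega|)^s|F|\le2B$, and put $D_0=\varepsilon^{-1/\bar s}$. Split $\{\|\omega\|_\infty\le D_0\}$ according to the coordinate of largest modulus. If it is the first, write $\omega=\lambda(1,z_2,\dots,z_p)$ with $|\lambda|\le D_0$ and $|z_l|\le1$.

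Interpolate each factor $z_l\mapsto e^{i\lambda z_lx_l}$ at $m=\lceil3D_0+L\rceil$ Chebyshev nodes. The error is at most $4(D_0/2)^m/m!=O(2^{-L})$, and the Lebesgue constant is $O(\log m)$. Up to an error $1/n$, the low-frequency part is therefore a sum of $pm^{p-1}$ functions from Step 1, whose total variations add to $\preceq1$. It needs $\preceq D_0^p$ nodes, with squared parameter norm $\preceq D_0^{p+2}$.

**Step 3: high frequencies.** For $D=2^jD_0\le\varepsilon^{-1/s}$, the shell $D<\|\omega\|_\infty\le2D$ has mass at most $2BD^{-s}$. Sampling replaces it by $\lceil\varepsilon^{-2}D^{-2s}\rceil$ waves, with error $\preceq\varepsilon$.

By Step 1, these waves need $\preceq\varepsilon^{-2}D^{1-2s}\le D_0^p$ nodes, with output $\ell_1$ norm $\preceq1$. Their squared inner weights sum to $\preceq\varepsilon^{-2}D^{3-2s}$. This expression is monotone in $D$, with endpoint values $D_0^{p+2}$ and $\varepsilon^{-3/s}$. There are $O(\log n)$ shells, and the remaining frequencies have mass at most $2B\varepsilon$. ∎

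**Lemma 6.4.** *The norm $\|\cdot\|_{(s)}$ is submultiplicative, and $\|f\|_{(s)}\le C\|f\|_{C^m(\mathbb R^p)}$ for an integer $m>s+p$. If $\varphi$ is holomorphic on $|\operatorname{Im}z|<\pi$, then $\|\varphi\circ f\|_{(s)}$ is bounded over $f\in\Gamma^s_B$.*

*Proof.* The first claim follows by convolving measures. For the second, multiply by a smooth cutoff; the Fourier transform then decays like $(1+|\omega|)^{-m}$.

For the third, choose a Hermitian representing measure of weighted mass at most $2B$. Split it at $|\omega|=4B$, giving $f=f_1+f_2$. The real function $f_1$ has uniformly bounded derivatives of each order. The measure of $f_2$ has total variation at most $1/2$. Since
$$\Big(1+\Big|\sum_{l\le j}\omega_l\Big|\Big)^s\le j^s\sum_{l\le j}(1+|\omega_l|)^s,$$
we have $\|f_2^j\|_{(s)}\le4Bj^{s+1}2^{-j}$ for $j\ge1$. Cauchy's estimate with radius $2$ bounds the $C^m$ norms of $\varphi^{(j)}(f_1)/j!$ uniformly in $j$. Now sum the series $\varphi(f)=\sum_j\varphi^{(j)}(f_1)f_2^j/j!$. ∎

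In particular, both types in Definition 6.2 satisfy $\|G\|_{(s)}\le CD^{s_*}$.

**Lemma 6.5.** *Let $1\le w\le n$. All nets below are in the supremum norm.*

1. *$\mathcal F(w)$ has a $1/n$-net of log-cardinality $\preceq H(w)$.*
2. *For $T\ge1$, it has a $T$-net of log-cardinality $\preceq1+U(w)^2/T^2$. Moreover, $\|\Delta\|_\infty\preceq U(w)+\|\Delta\|_1$ on $\mathcal F(w)$.*
3. *On each segment of the cube parallel to the first axis, each $\Delta\in\mathcal F(w)$ is within $1/n$ of a piecewise polynomial of degree at most $L$ with $\preceq\min(k,w^{1/3})$ pieces.*

*Proof.* We have $|\sigma|\le1$ on $|\operatorname{Im}z|\le\pi/2$, so $|\sigma^{(m)}|\le m!$ on $\mathbb R$. On a cube of side at most $1/(pR)$, a node that is not $R$-steep is thus within $2^{-L}$ of a Taylor polynomial of degree at most $L$. The sum of all such nodes and the intercept is within $n^{-2}$ of a fixed space $\mathcal P_R$ of piecewise polynomials, of dimension $\preceq R^p$. By a volume argument, these sums have a $1/(2n)$-net of log-cardinality $\preceq R^p$.

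Rounding the parameters of any other node to multiples of $n^{-5}$ adds $O(\log n)$ to the log-cardinality. Part 1 follows by taking $R=\sqrt L\,w^{1/(p+2)}$, or by rounding all the nodes.

For part 2, take $R=\sqrt L$. There are at most $\min(2k,w)$ steep nodes, and their squared output weights sum to at most $2Lw$. Their output $\ell_1$ norm is therefore $\preceq U(w)$. Sampling replaces them by $\preceq1+U(w)^2/T^2$ nodes with error $T/2$, and we round those nodes. Nikolskii's inequality says that a polynomial of degree at most $L$ on a cube has supremum at most $(CL)^{2p}$ times its mean absolute value. Thus $\|P\|_\infty\preceq\|P\|_1$ on $\mathcal P_R$, which gives the last assertion of part 2.

For part 3, cut the segment wherever the argument of a given node crosses $\frac12\mathbb Z\cap[-L,L]$. On each of the $O(L)$ pieces, the node is within $O(2^{-L})$ of a polynomial of degree at most $L$. Do this for every node to obtain the bound $k$. To obtain $w^{1/3}$, do it only for the $R$-steep nodes, with $R=\sqrt L\,w^{1/3}$, and use a common grid of $\lceil R\rceil$ intervals for the others. ∎

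**Lemma 6.6.** *Let $|\eta_0|,|\bar\eta|\le B$. With probability at least $1-1/n$, for all integers $1\le w\le n$, all $\Delta\in\mathcal F(w)$ and all $0\le\kappa\le c$, writing $u=u_\Delta$,*
$$\begin{aligned}\log\frac{\mathcal L(\bar\eta+\Delta)}{\mathcal L(\bar\eta)}\le{}&n\langle\sigma(\eta_0)-\bar\sigma,u\rangle-c\Big(n\|u\|_2^2+\sum_iu(x_i)^2\Big)-\kappa n\tau(\Delta)\\&+L^C\big\{H(w)+\kappa U(w)\sqrt{H(w)}\big\}.\end{aligned}$$

*Proof.* The likelihood ratio of one observation is $\Lambda=1+(y-\bar\sigma)u\in(0,C]$. Put $z=(1-2y)\Delta$. We have $\Lambda-1-\log\Lambda\ge cu^2$ and $-\log\Lambda\ge z-C$. Also $u^2\ge c$ when $z>2$. Together these give, for some $c_1>0$,
$$\log\Lambda\le(y-\bar\sigma)u-c_1u^2-c_1z1\{z>2\}.\tag{6}$$

For fixed $\Delta$, the variable $(Y-\bar\sigma)u-c_1u^2/2$ is bounded and has variance at most $C\|u\|_2^2$. By Bernstein's inequality, with probability at least $1-e^{-b}$ its sample sum is at most
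$$n\langle\sigma(\eta_0)-\bar\sigma,u\rangle-c_1n\|u\|_2^2/4+Cb.\tag{7}$$
Apply this to the net of Lemma 6.5(1), with $b$ equal to its log-cardinality plus $3\log n$. Passing from the net to $\mathcal F(w)$ changes both sides by $O(1)$.

Next let $T=1,2,4,\dots$, up to $n^2$. Take the smaller of the two $T$-nets in Lemma 6.5. For a net element $g$, the event $(1-2Y)g(X)>3T$ has probability at least $c\operatorname{Leb}\{|g|>3T\}$. The binomial lower-tail bound and a union bound give, with failure probability at most $n^{-3}$,
$$n\operatorname{Leb}\{|\Delta|>4T\}\le C\#\{i:z_i>2T\}+L^C\min\{H(w),\,1+U(w)^2/T^2\}$$
for all $\Delta\in\mathcal F(w)$. Multiply by $4T$ and sum over $T\le\|\Delta\|_\infty$:
$$n\tau(\Delta)\le C\sum_iz_i1\{z_i>2\}+L^C\big\{U(w)\sqrt{H(w)}+\|\Delta\|_\infty\big\}.$$
By Lemma 6.5(2), $\|\Delta\|_\infty\preceq U(w)+\tau(\Delta)$, so this last term can be absorbed. Multiply by $\kappa$ and combine with (6) and (7). There are $O(n\log n)$ exceptional events, each of probability at most $n^{-3}$. ∎

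**Lemma 6.7.** *For Type I and $\Delta\in\mathcal F(w)$,*
$$|\langle G,u_\Delta\rangle|\preceq\sqrt{\min(k,w^{1/3})/D}\;\|u_\Delta\|_2+1/n.$$

*Proof.* We may assume $\min(k,w^{1/3})\le D$, since otherwise Cauchy–Schwarz suffices.

If $u$ is monotone and of constant sign on an interval $J$, then
$$\Big|\int_Ju(z)\cos(Dz)\,dz\Big|\le3D^{-1/2}\|u\|_{L^2(J)}.$$
To see this, suppose $u$ is nonnegative and decreasing, and let $b$ be the left endpoint of $J$. Use Cauchy–Schwarz on $J\cap[b,b+1/D]$. On the rest, the second mean value theorem gives the bound $2u(b+1/D)/D\le2D^{-1/2}\|u\|_{L^2(J)}$.

On a segment parallel to the first axis, replace $\Delta$ by the piecewise polynomial of Lemma 6.5(3). This changes $u_\Delta$ by $O(1/n)$. Since $\bar\eta$ is constant on $I'$, that interval now splits into $\preceq\min(k,w^{1/3})$ pieces on which $u_\Delta$ is monotone and of constant sign.

The unimodal function $\chi$ is a mixture of indicators of subintervals of $I'$. For each such subinterval, sum the displayed bound over the pieces using Cauchy–Schwarz. Then integrate over the mixture and the remaining coordinates. ∎

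For Type II, fix $0<\alpha<1/2$ and put $r=D^{\alpha-1}$. Let $K(z)=r^{-1}K_0(z/r)$, where $K_0$ is a smooth probability density supported in $[-1,1]$. Define
$$\mathcal Tg(\nu,z)=\sqrt Q\int g(x)\chi(x)\cos(Dv_\nu^\top x)K(v_\nu^\top x-z)\,dx.$$
Let $\mu$ be the product of the uniform distribution on $\nu$ and Lebesgue measure on $[-1,p+1]$. Then
$$\langle G,g\rangle=\int\xi_\nu\,\mathcal Tg\,d\mu.\tag{8}$$

**Lemma 6.8.**

1. *$\|\mathcal Tg\|_{L^2(\mu)}\le C\|g\|_2$.*
2. *Suppose a network $\Delta$ has output $\ell_1$ norm at most $n^2$, and at most $m$ of its nodes are $(1/r)$-steep. Then $|\mathcal T\Delta|\le1/n$ outside a set of $\mu$-measure at most $Cmr^p$.*

*Proof.* Put $\phi=g\chi$. Plancherel's theorem in $z$ gives
$$\|\mathcal Tg\|_{L^2(\mu)}^2\le C\sum_\nu\int|\widehat K(\lambda-D)|^2\,|\widehat\phi(\lambda v_\nu)|^2\,d\lambda.$$
For $|\lambda-D|\le D/2$, the functions $x'\mapsto e^{i(\lambda/D)\nu^\top x'}$ are orthogonal on a cube of side $2\pi D/\lambda\in[1,4\pi]$. Bessel's inequality in $x'=(x_2,\dots,x_p)$, followed by Plancherel in $x_1$, bounds this part by $C\|\phi\|_2^2$. The rest is at most
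$$CQ\|\phi\|_1^2\int_{|\lambda|>D/2}|\widehat K(\lambda)|^2\,d\lambda=o(1)\|g\|_2^2,$$
because $\widehat K_0$ decays faster than any power and $Dr=D^\alpha$. This proves part 1.

For part 2, consider $\psi(x)=\sigma(b+\gamma^\top x)$, and let $\gamma_1$ be the first coordinate of $\gamma$. In each of the following cases, $|\mathcal T\psi(\nu,z)|\le C_M\sqrt Q\,r^{-1}(Dr)^{-M}$ for every fixed $M$.

- *$v_\nu$ is at distance at least $r$ from $\mathbb R\gamma$.* Choose a unit vector $e\perp\gamma$ with $|e^\top v_\nu|\ge r$, and integrate by parts $M$ times along $e$. The node is constant in this direction. The $M$th derivative of $\chi K$ is $O(r^{-1}(|e^\top v_\nu|/r)^M)$, while the phase has derivative $De^\top v_\nu$.
- *Either $|\gamma_1|\le1/r$, or $|b+\gamma^\top x|\ge r|\gamma_1|$ throughout the support of the integrand.* Since $|\sigma^{(j)}(y)|\le C_je^{-|y|}$ for $j\ge1$, we have $|\partial_1^j\psi|\le C_jr^{-j}$ there. Integrate by parts $M$ times in $x_1$.

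The second case includes constants and all nodes that are not steep.

If neither case holds, then $v_\nu$ is within $r$ of $\mathbb R\gamma$. Its first coordinate is one, so $|v_\nu-\gamma/\gamma_1|\le Cr$. This allows a fraction at most $Cr^{p-1}$ of the indices $\nu$. Moreover, some $x$ in the cube has $|v_\nu^\top x-z|\le r$ and $|b+\gamma^\top x|<r|\gamma_1|$. Hence $|z+b/\gamma_1|\le Cr$.

Each steep node therefore has an exceptional set of measure at most $Cr^p$. Take $M$ large and sum over the nodes. ∎

**Lemma 6.9.** *For Type II, the signs can be chosen so that*
$$\|G\|_\infty\le L,\qquad \operatorname{Leb}\{G\le-3/4\}\ge c,\tag{9}$$
*and, for all $1\le w\le n$ and $\Delta\in\mathcal F(w)$, with $u=u_\Delta$,*
$$\begin{aligned}\epsilon|\langle G,u\rangle|\le{}&\frac CL\|u\|_2^2+C\epsilon D^{1/2+\alpha}\{\|u\|_2^2+\tau(\Delta)\}\\&+L^C\epsilon^2\{D^{-\alpha}+\min(kr^p,wr^{p+2})\}+C/n.\end{aligned}$$

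Type I also satisfies (9), directly from its definition.

*Proof.* Take independent uniform signs. Hoeffding's inequality on a grid gives $\|G\|_\infty\le L$ with probability tending to one.

Where $\chi=1$, summing a geometric series shows that $G(x)$ has variance $1/2+O(1/D)$. The Berry–Esseen theorem gives $P(G(x)\le-3/4)\ge c$ there. By Fubini's theorem, the second part of (9) holds with probability bounded away from zero.

Put $g=u-\Delta$. By (5),
$$\|g\|_1\le C\{\|u\|_2^2+\tau(\Delta)\}\le Cn^2.$$
We have $\mathcal Tg=\int g(x)\mathcal T\delta_x\,dx$, where $\delta_x$ is a point mass and $\|\mathcal T\delta_x\|^2_{L^2(\mu)}\le Q\|K\|^2_{L^2(\mathbb R)}\le CQD$.

Apply Hilbert space sampling with $J=\lceil QD^{-2\alpha}\rceil$. Round the sampled points and the number $\|g\|_1$ to a grid of mesh $n^{-C}$. This gives a deterministic family $\mathcal H$, with $\log|\mathcal H|\le CJ\log n$, such that every $\Delta$ has an $h\in\mathcal H$ satisfying
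$$\|\mathcal Tg-h\|_{L^2(\mu)}\le CD^{1/2+\alpha}\|g\|_1+1/n.$$

Let $[\cdot]$ denote truncation to $[-\lambda,\lambda]$, with $\lambda=L\epsilon$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\max_{h\in\mathcal H}\Big|\int\xi_\nu[h]\,d\mu\Big|\le C\lambda\sqrt{J\log n/Q}\le\lambda LD^{-\alpha}.$$
Fix signs for which this and (9) hold.

Let $S$ be the exceptional set for $\Delta$ in Lemma 6.8. There are at most $\min(2k,Lwr^2)$ steep nodes, so $\mu(S)\preceq\min(kr^p,wr^{p+2})$. Since $\mathcal Tu=\mathcal T\Delta+\mathcal Tg$,
$$|\mathcal Tu-[h]|\le|\mathcal Tu|^2/\lambda+2\lambda1_S+|\mathcal Tg-h|+1/n.$$
Integrate, use (8) and Lemma 6.8(1), and multiply by $\epsilon$. ∎

### 6.3 Propositions

**Proposition 6.10.** *With probability at least $1-1/n$, inequality (4) holds for all $\vartheta$ in each of these situations:*

1. *$\eta_0=\bar\eta\in\Gamma^s_B$, with $\Xi\preceq1$;*
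2. *$\eta_0$ is hard and $d>\rho/s_*$ is sufficiently close to $\rho/s_*$, with $\Xi\le n^{1-c}\epsilon^2$.*

*Proof.* The left side of (4) is always at most $Cn$, so assume $W(\vartheta)\le n$. Young's inequality gives $L^CH(w)\le w+L^{C'}$. Part 1 now follows from Lemma 6.6 with $\kappa=0$ and $w=\max(1,\lceil W(\vartheta)\rceil)$.

For part 2, the definition of a hard logit gives
$$\sigma(\eta_0)-\bar\sigma=\epsilon G/4+O(L^2\epsilon^2)$$
uniformly. Put $w=\lceil L^3n\epsilon^2\rceil$. Since $0<\rho<1/2$, we have $n^c\le w\le n^{1-c}$.

If $W(\vartheta)>w$, use
$$n|\langle\sigma(\eta_0)-\bar\sigma,u\rangle|\le(c/2)n\|u\|_2^2+CL^2n\epsilon^2\le(c/2)n\|u\|_2^2+W(\vartheta),$$
and argue as in part 1. It remains to treat $\Delta\in\mathcal F(w)$.

*Type I.* Lemma 6.6 with $\kappa=0$, Lemma 6.7 and Young's inequality give (4) with
$$\frac{\Xi}{n\epsilon^2}\preceq\epsilon^2+\frac{H(w)}w+\frac{\min(k,w^{1/3})}D.$$
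The first two terms are at most $n^{-c}$. So is the third, because $d>\rho/s$ implies either $d>1/(2s+3)$ or $d>a$.

*Type II.* Use Lemma 6.6 with $\kappa=C\epsilon D^{1/2+\alpha}=o(1)$, which cancels the term in $\tau(\Delta)$ from Lemma 6.9. We obtain (4) with
$$\frac{\Xi}{n\epsilon^2}\preceq\epsilon^2+\frac{H(w)}w+D^{-\alpha}+\min(kr^p,wr^{p+2})+\Big\{\frac{D^{1+2\alpha}\min(k,w)H(w)}n\Big\}^{1/2}.$$
Here $\rho/\bar s=\min\{a/p,\ 1/(2s+2p+1)\}$. There are two cases.

- If $\rho/\bar s=a/p$, then $k\le D^pn^{-c}$. The expression in braces is at most $D^{2p+2}/n$. Since $a/p\le1/(2p+3)$, we may take $d<1/(2p+2)$.
- Otherwise $w\le D^{p+2}n^{-c}$, and the expression in braces is at most $D^{2p+4}/n$. The second term of (3) is now smaller than the first, which forces $s>3/2$. We may therefore take $d<1/(2p+4)$.

In either case, choose $\alpha$ small after fixing $d$. Every term is then at most $n^{-c}$. ∎

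**Proposition 6.11.** *Let $\bar\eta\in\Gamma^s_B$ and $0<\varrho\le\rho(s)$. Suppose the data satisfy (4) with $\Xi\preceq n^{1-2\varrho}$. Then*
$$E_\pi\|\sigma(\eta_\theta)-\bar\sigma\|_2^2\preceq n^{-2\varrho},\qquad E_{\pi^*}\|\sigma(\eta_\theta)-\bar\sigma\|_2^2\preceq n^{-2\varrho}+k/n.$$
*For both posteriors, $\|\hat\sigma-\bar\sigma\|_2\preceq n^{-\varrho}$.*

*Proof.* Put $A=n^{1-2\varrho}$. Apply Lemma 6.3 with $\varepsilon=L^Cn^{-\varrho}$ and $C$ large. By (3), its width satisfies $N\le k$, and every $h$ in a fixed ball of order $s$ has an approximant with
$$N+\|t\|_2^2+n\|\eta_t-h\|_\infty^2\preceq A.\tag{10}$$

**Step 1: preliminaries.** The difference $\eta_\theta-\eta_t$ is a network $\eta_\vartheta$ with $2k$ nodes and
$$W(\vartheta)\le2W(\theta)+2\|t\|_2^2+4.$$
For any fixed $C$, we have $\log E_\Pi e^{2CW}=O(ke^{-L/4})=o(1)$. The Donsker–Varadhan inequality $E_qg\le d_{\rm KL}(q,\Pi)+\log E_\Pi e^g$ therefore gives
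$$C\,E_qW\le\tfrac12d_{\rm KL}(q,\Pi)+1.\tag{11}$$
The same holds on any subset of the coordinates.

For a logit $\eta$, put $g=\sigma(\eta)-\bar\sigma$. Direct calculation gives
$$\frac{\ell_{\eta+\Delta}}{\ell_\eta}=\frac{\ell_{\bar\eta+\Delta}}{\ell_{\bar\eta}}\cdot\frac1{1+gu_\Delta},\qquad 1+gu_\Delta=\frac{1-\sigma(\eta)+\sigma(\eta)e^\Delta}{1-\bar\sigma+\bar\sigma e^\Delta}\ge e^{-|\eta-\bar\eta|}.$$
Since $-\log(1+z)\le-z+z^2/(1+z)$,
$$\log\frac{\ell_{\eta+\Delta}}{\ell_\eta}\le\log\frac{\ell_{\bar\eta+\Delta}}{\ell_{\bar\eta}}-gu_\Delta+(\eta-\bar\eta)^2e^{|\eta-\bar\eta|}u_\Delta^2.\tag{12}$$

We build competitors by two operations.

- To *pin* the intercept and the first $N$ nodes at $t$, give their coordinates the laws $N(t_l,n^{-8})$. The divergence from the prior is $\preceq A$.
- To *silence* a node, give its output weight the law $N(0,n^{-8})$ and leave its inner weights at the prior. The divergence is at most $4\log n$.

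The pinned and silenced nodes together differ from $\eta_t$ by $O(1/n)$ in expected supremum norm. This changes the expected log-likelihood by $O(1)$.

**Step 2: contraction.** Let $t$ approximate $h=\bar\eta$, and put $u=u_{\eta_\theta-\eta_t}$. By (4), (10) and (12),
$$\log\frac{\mathcal L(\eta_\theta)}{\mathcal L(\eta_t)}\le-c\Big(n\|u\|_2^2+\sum_iu(x_i)^2\Big)+CW(\theta)+L^CA.$$
Suppose $\mathcal J(\hat\pi)\le\mathcal J(q)$ and $E_q\|\eta_\theta-\eta_t\|_\infty=O(1/n)$. Then (11) gives
$$E_{\hat\pi}\Big(n\|u\|_2^2+\sum_iu(x_i)^2\Big)\preceq A+d_{\rm KL}(q,\Pi).\tag{13}$$

For $\pi^*$, pin at $t$ and silence the other nodes. The right side of (13) is $\preceq A+k$.

For $\pi$, pin at $t$ and give the other nodes their prior conditioned on
$$\mathcal A=\Big\{\Big\|\sum_{j>N}\beta_j\psi_j\Big\|_\infty\le2/n\Big\}.$$
We bound $\Pi(\mathcal A)$ by the entropy argument for small balls (compare Kuelbs and Li 1993). With prior probability at least $1/2$, this sum lies in $\mathcal F(1)$. By Lemma 6.5(1), some ball of radius $1/n$ therefore has probability at least $e^{-L^C}$.

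For fixed inner weights, the output vectors in that ball lie in a translate of the symmetric convex set defining $\mathcal A$. By Anderson's (1955) inequality, translating such a set cannot increase its centered Gaussian measure. Thus $\Pi(\mathcal A)\ge e^{-L^C}$, and the right side of (13) is $\preceq A$.

Since $|\sigma(\eta_\theta)-\bar\sigma|\le|u|+|\eta_t-\bar\eta|$, both contraction bounds follow. Jensen's inequality gives the bound on $\hat\sigma$ for $\pi$. In the remaining steps, expectations are under $\pi^*$.

**Step 3: the idle nodes.** Let ${\rm KL}_j$ be the divergence of node $j$ from its prior, with $j=0$ denoting the intercept. Let
$$S=\{j>N:{\rm KL}_j\le\sqrt L\}.$$
For $j\in S$, all means and standard deviations are $O(L^{1/4})$.

Write $\beta_j\sim N(b_j,\varsigma_j^2)$. Stationarity of $\mathcal J$ in $\varsigma_j$ and Gaussian integration by parts give
$$\varsigma_j^{-2}=1+\sum_iE\big[\sigma'(\eta_\theta(x_i))\psi_j(x_i)^2\big].$$
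By (5) and (13), $\sum_i\pi^*(|\eta_\theta(x_i)|>B+2)=o(n)$. For $j\in S$, each $\psi_j(x_i)$ is at least $\sigma(-CL^{1/4})$ with probability at least $1/2$. Hence, uniformly on $S$,
$$\varsigma_j^2\le Ce^{CL^{1/4}}/n=n^{-1+o(1)}.$$

Define
$$Z=\sum_{j\in S}(\beta_j-b_j)\psi_j,\qquad V=\sum_{j\in S}\varsigma_j^2\psi_j^2,\qquad \bar V=EV.$$
Then $V\le n^{a-1+o(1)}$. Independence of the nodes gives $\operatorname{Var}V(x)\le\sum_S\varsigma_j^4\le1/n$. Every derivative of $\bar V$ of fixed order is at most $n^{a-1+o(1)}$ on $\mathbb R^p$, so $\|\bar V\|_{(s)}\le1$ by Lemma 6.4.

**Step 4: correcting for their variance.** Put $\Phi(z,v)=E\sigma(z+\sqrt vZ_0)$ with $Z_0$ standard normal. This function is smooth for $v\ge0$, satisfies $\partial_v\Phi=\frac12\partial_z^2\Phi$, and is Lipschitz in both arguments.

For any fixed $M$ there are functions $\varphi_1,\dots,\varphi_M$ such that
$$\Phi\Big(z+\sum_{j=1}^Mv^j\varphi_j(z),\,v\Big)=\sigma(z)+O(v^{M+1}),\qquad |z|\le B.$$
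Indeed, the coefficient of $v^j$ on the left is $\sigma'\varphi_j$ plus a polynomial in the earlier $\varphi$'s and the derivatives of $\sigma$. We solve recursively. Since $1/\sigma'(z)=2+2\cosh z$, every $\varphi_j$ is holomorphic on $|\operatorname{Im}z|<\pi$.

Choose $M$ with $(M+1)(1-a)>1$, and set
$$h=\bar\eta+\sum_{j\le M}\bar V^j\varphi_j(\bar\eta).$$
By Lemma 6.4, $h$ lies in a fixed ball of order $s$. Also $\|h-\bar\eta\|_\infty=o(1)$ and $\|\Phi(h,\bar V)-\bar\sigma\|_\infty\le1/n$. From now on, let $t$ approximate this $h$ as in (10). Although $t$ depends on the data, (4) applies because it holds for all networks.

**Step 5: comparison.** Obtain $\theta^\circ$ from $\theta$ by replacing $\beta_j$ with $b_j$ for $j\in S$. Put
$$\eta=\eta_t+Z,\qquad \Delta=\eta_{\theta^\circ}-\eta_t,\qquad u=u_\Delta,$$
so that $\eta+\Delta=\eta_\theta$. Given $\theta^\circ$, the function $u$ is fixed and $Z(x)\sim N(0,V(x))$. Therefore
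$$\big|E[\sigma(\eta)-\bar\sigma\mid\theta^\circ]\big|\le C\big(\|\eta_t-h\|_\infty+|V-\bar V|+1/n\big).\tag{14}$$
Moreover, $E[(\eta-\bar\eta)^2e^{|\eta-\bar\eta|}\mid\theta^\circ]=o(1)$ uniformly. Take conditional expectations in (12), apply Young's inequality, and use (4), (10) and $\operatorname{Var}V\le1/n$. This gives
$$E\log\frac{\mathcal L(\eta_\theta)}{\mathcal L(\eta_t+Z)}\le-cnE\|u\|_2^2+C\,EW(\theta^\circ)+L^CA.\tag{15}$$

The nodes in $S$ contribute $o(1)$ to $EW(\theta^\circ)$. Indeed, $b_j^2<L$, and each inner weight contributes at most $e^{-c\sqrt L}$ by the Gaussian tail bound. Applying (11) to the other coordinates gives
$$C\,EW(\theta^\circ)\le\tfrac12\sum_{j\notin S}{\rm KL}_j+2.\tag{16}$$

Define a mean-field competitor $q$ as follows. Pin at $t$. On $S$, keep $\pi^*$ but set the output means to zero. Silence every remaining node.

Under $q$, the network has the law of $\eta_t+Z$, up to an error of expected supremum norm $O(1/n)$. Each silenced node had ${\rm KL}_j>\sqrt L\ge8\log n$. Consequently,
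$$d_{\rm KL}(\pi^*,\Pi)-d_{\rm KL}(q,\Pi)\ge\tfrac12\sum_{j\notin S}{\rm KL}_j-L^CA.$$
Since $\mathcal J(\pi^*)\le\mathcal J(q)$, this difference is at most the left side of (15) plus $O(1)$. Together with (16), we get $nE\|u\|_2^2\preceq A$.

Finally, $|\sigma(\eta+\Delta)-\sigma(\eta)|\le\min(1,|\Delta|)\le C|u|$. Combining this with (14) proves $\|\hat\sigma-\bar\sigma\|_2\preceq n^{-\varrho}$. ∎

### 6.4 Theorems and Corollaries

Since $\eta_0$ is bounded, the Hellinger distance from $\ell_\eta$ to $\ell_{\eta_0}$ is comparable to $\|\sigma(\eta)-\sigma(\eta_0)\|_2$.

**Proof of the upper bounds in Theorems 4.1 and 4.2.** Apply Proposition 6.10(1) and Proposition 6.11 with $\bar\eta=\eta_0$ and $\varrho=\rho$. Then use Markov's inequality for Theorem 4.1 and (2) for Theorem 4.2. ∎

**Proof of the lower bounds.** Fix $\delta>0$. Choose $d$ so close to $\rho/s_*$ that Proposition 6.10(2) applies and $\epsilon\ge n^{-\rho-\delta/2}$. If $a<1-2\rho$, also arrange that $k/n\le n^{-c}\epsilon^2$.

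The logit $\bar\eta$ lies in a fixed ball of every order $s'$, and $\rho(s')\to1/2$ as $s'\to\infty$. Proposition 6.11 is therefore available for any $\varrho<1/2$ allowed by the bound on $\Xi$. For every hard $\eta_0$, with probability at least $1-1/n$, both posteriors satisfy
$$\|\hat\sigma-\bar\sigma\|_2\le n^{-c}\epsilon.$$

On $\{G\le-3/4\}$ we have $\bar\sigma\ge1/2+\epsilon/9$, whereas $\eta_0\le-\epsilon/5$. This set has measure at least $c$ by (9). By Chebyshev's inequality, $\hat C=1$ on all but measure $o(1)$ of it, while $C^{\rm Bayes}=0$ throughout. Hence (1) gives
$$\mathcal E(\hat C)\ge c\epsilon\ge n^{-\rho-\delta}.\tag{17}$$

Also $\|\sigma(\eta_0)-\bar\sigma\|_2\ge c\epsilon$. For the posteriors in Theorem 4.1, the contraction bounds of Proposition 6.11 and Markov's inequality give
$$\hat\pi(\mathcal U_{n^{-\rho-\delta}})\le n^{-c}.\tag{18}$$

The increment $\epsilon(\chi_0/2+G)$ has norm of order $s$ at most $C/L$. Taking $f=0$ proves Theorem 4.2(2).

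For a fixed truth, we place these examples on disjoint sets, a standard device for individual lower rates (Antos, Györfi and Kohler 2000). At stage $m$, take
$$I=(2^{-m},2^{1-m}),\qquad \delta=1/m,\qquad f=\sum_{l<m}g_l.$$
Choose $n_m>n_{m-1}$ so large that (17) and (18) hold with probability at least $1-1/n_m$ for every hard logit, with the right side of (18) at most $1/m$. Also require that $g_m=\epsilon_m(\chi_0/2+G)$ satisfies
$$\|g_m\|_{(s)}\le2^{-m}\min(B,\epsilon_1^2,\dots,\epsilon_{m-1}^2).$$
Then $\eta_0=\sum_mg_m$ belongs to $\Gamma^s_B$. Since $\|\sum_{l>m}g_l\|_\infty\le\epsilon_m^2$, it is hard at every stage. This proves Theorems 4.1(2) and 4.2(3). ∎

**Proof of Corollary 4.3.** For $s=1$, the second term of (3) is $(p+1)/(4p+6)\ge1/5$, and the third is $a(p+1)/(2p)$. ∎

**Proof of Corollary 4.4.** Here $n$ is only an auxiliary parameter, taken to be a large fixed power of $k$. Lemma 6.3 gives the upper bound $k^{-\bar s/p+o(1)}$.

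For the lower bound, take a Type II function $G$ satisfying (9), with $D=\lceil k^{1/p+\delta}\rceil$. Choose $\alpha$ so small that $kr^p\to0$. By (8), Lemma 6.8 and Cauchy–Schwarz,
$$|\langle G,\Delta\rangle|\le o(1)\|\Delta\|_2+o(1)$$
uniformly over networks with $k$ nodes and output $\ell_1$ norm at most $n^2$. Hence
$$\|G-\Delta\|_2^2\ge\|G\|_2^2-o(1)\ge c.$$
The function $cD^{-\bar s}G$ lies in $\Gamma^s_B$, and rescaling multiplies output weights by only a power of $k$. Its approximation error is therefore at least $cD^{-\bar s}$. Since $\delta$ is arbitrary and $\bar s/p=1/2+(2s-1)/(2p)$, the result follows. ∎
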